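# Construction of Structured Sensing Matrices with Almost Euclidean Null Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing matrices obtained by embedding a small block into a binary pattern are usually analysed through their coherence, which certifies sparsity only up to the square root of the number of rows. We show that a stack of such matrices, a few for each scale of sparsity, nearly matches the Basis Pursuit guarantee of a Gaussian matrix. For fixed $\varepsilon>0$ and all $m\le N$, we construct in deterministic polynomial time an $m\times N$ matrix with unit norm columns whose null vectors satisfy
$$\|x\|_2\le C_\varepsilon (N/m)^{\varepsilon}(\log\log 4N)^{1+\varepsilon}\,\|x\|_1/\sqrt m .$$
This gives subspaces of $\ell_1^N$ of dimension $(1-\eta)N$, for any fixed $\eta>0$, with distortion $O((\log\log N)^{1+\varepsilon})$. The best published deterministic bound known to us is $(\log N)^{O(\log\log\log N)}$. When $N=m^A$ with $A>1$ fixed, the matrices give stable and robust $\ell_2/\ell_1$ recovery at sparsity of order $m^{1-\varepsilon}$. We also obtain, in every dimension $d\ge4$, four orthonormal bases whose $\ell_1$ uncertainty principle is optimal up to a factor $O((\log\log d)^{1+\varepsilon})$. The exponent of the running time depends on $\varepsilon$, and the restricted isometry property is not claimed.

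## I. Introduction

A finite frame may be identified with the $m\times N$ matrix $\Phi$ that has the frame vectors as columns. In Compressed Sensing (CS), one observes $\Phi x$ and estimates $x$ by Basis Pursuit (BP), that is, by $\ell_1$ minimization. The accuracy of this estimate is governed by the null space of $\Phi$. The *distortion* of a subspace $X\subset\mathbb R^N$ is
$$\Lambda(X)=\max_{0\ne x\in X}\frac{\sqrt N\,\|x\|_2}{\|x\|_1}.$$
It lies between $1$ and $\sqrt N$, and $X$ is called almost Euclidean when it is small. The null space of a Gaussian matrix has distortion $O(\sqrt{(N/m)\log(2N/m)})$ with high probability [3], [4]. Correspondingly, BP returns an estimate $\hat x$ with
$$\|\hat x-x\|_2\le \frac{C}{\sqrt s}\,\sigma_s(x) \tag{1}$$
for $s$ up to order $m/\log(2N/m)$ [5], [22]. Here $\sigma_s(x)$ is the $\ell_1$ distance from $x$ to the $s$-sparse vectors. We call (1) the $\ell_2/\ell_1$ guarantee.

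Sasmal, Jampana and Sastry [1] build deterministic frames for general sizes by embedding a $k\times k$ unitary block into the polynomial patterns of DeVore [2]. In their experiments these frames compare favourably with Gaussian matrices. Their worst-case guarantee, however, stops at $s=O(\sqrt m)$, and a finer analysis cannot change this. Every coordinate vector is a combination of $k$ columns from each of their bases. Hence there are null vectors with at most $2k\le2\sqrt m$ nonzero entries. This raises the question whether block embedding can *provably* approach Gaussian performance for all sizes.

Earlier deterministic work gives partial answers. Explicit restricted isometries reach $s=m^{1/2+\varepsilon_0}$ [6] and, recently, $s=m^{2/3-o(1)}$ [7]. Expander matrices reach nearly linear sparsity, with the error measured in $\ell_1$ [8].

The explicit construction of almost Euclidean subspaces is a long-standing problem [9]. Guruswami, Lee and Razborov [10] obtain codimension $\eta N$ and distortion $(\eta^{-1}\log\log N)^{O(\log\log N)}$. Indyk [11] obtains distortion $1+o(1)$, but in dimension $o(N)$; see also [12]. Constant distortion in proportional dimension is known if $N^\gamma$ random bits are allowed [13], [14].

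In this paper we prove the following for every fixed $\varepsilon>0$. All constructions run in deterministic polynomial time.

- For all $m\le N$, there is a matrix with unit norm columns for which (1) holds with $s$ of order $m(m/N)^\varepsilon(\log\log 4N)^{-2-\varepsilon}$. The doubly logarithmic factor disappears when $N/m$ is at least a fixed power of $N$. In that case measurement noise is amplified only by a constant (Theorem V.1 and Corollary V.2).
- For all $N\ge4$ and $0<\eta<1$, there is a subspace of codimension at most $\eta N$ and distortion $O(\eta^{-1/2-\varepsilon}(\log\log N)^{1+\varepsilon})$ (Corollary V.3).
- Every dimension $d\ge4$ has a union of four orthonormal bases with a nearly optimal uncertainty principle (Corollary V.4).

The closest earlier work is [10]. From it we take the use of local constraints on the cells of several partitions, the division into $O(\log\log N)$ scales, and the combination of spectral and sum-product expansion. Hashing at each scale, followed by a smaller measurement in each cell, also appears in the randomized scheme of [15].

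In [10], mass is passed from each scale to the next, so the losses multiply. Our new step is to compare each scale directly with a vector that is spread over all $N$ coordinates. The losses then add.

Section II collects the tools that we quote. Section III reduces recovery to the existence of a certain vector in the row space. Section IV gives the construction for one scale, and Section V combines the scales. Section VI compares the guarantees with those of Gaussian matrices.

## II. Basics and Known Tools

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. An object is *computable* if a deterministic algorithm produces it in time polynomial in the size parameters. The exponent may depend on fixed quantities such as $\varepsilon$, $q$ and $\theta$. The *rank* of an entry of a vector is its position when the entries are sorted by decreasing modulus.

**Fact II.1 (expanders).** *There is an absolute integer $\kappa\ge1$ such that, for every $0<\lambda\le1/2$, some integer $\Delta\in[\lambda^{-1},\lambda^{-\kappa}]$ has the following property. For every $M\ge1$ there are computable permutations $\pi_1,\dots,\pi_\Delta$ of $[M]$ for which the operator*
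$$(Wf)(c)=\frac1\Delta\sum_a f(\pi_a c)$$
*is symmetric and has norm at most $\lambda$ on vectors of mean zero.*

Indeed, [16] gives $4$-regular graphs on all large numbers of vertices whose nontrivial normalized eigenvalues have modulus at most some $\lambda_0\in[1/2,1)$. For the finitely many remaining $M$, use a cycle with loops and enlarge $\lambda_0$. The adjacency matrix is a sum of four permutation matrices. Take all their products of length $\lceil\log\lambda/\log\lambda_0\rceil$.

**Fact II.2 (condensers [17], [18], [19]).** *For every $0<\beta<1/2$ there are $D$ and $\gamma>0$ such that, for all large $n$, there are computable maps $f_1,\dots,f_D:\{0,1\}^n\to\{0,1\}^{n'}$, with $n'\ge\gamma n$, satisfying*
$$|S|\ge2^{\beta n}\quad\Longrightarrow\quad\max_w|f_w(S)|\ge2^{(1-\beta)n'}.$$

The cited papers give somewhere condensers from any fixed positive entropy rate to any fixed rate below $1$. These have a constant number of outputs of linear length, and error $o(1)$. Apply the one from rate $\beta$ to rate $1-\beta/2$ to the uniform distribution on $S$. If all the images were smaller than stated, a somewhere source of the latter rate would lie in $\prod_w f_w(S)$ with probability $o(1)$, a contradiction. Taking $|S|=\lceil2^{\beta n}\rceil$ shows that $n'\le3\beta n$ for large $n$.

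**Fact II.3 (dispersers [20]).** *For $0\le l\le n$ there is a computable bipartite graph with $2^n$ left vertices, left degree $n^{O(1)}$, and $M_l$ right vertices, where $\Omega(2^l/n^3)\le M_l\le2^l$. Every set of $2^l$ left vertices has at least $M_l/2$ neighbours.*

The bound $M_l\le 2^l$ is arranged by discarding output bits. This fact is used only in Section V-B.

We also use Khintchine's inequality: for independent uniform signs $\sigma_i$ and even $k$,
$$\mathbb E\Big(\sum_i\sigma_iz_i\Big)^k\le k^{k/2}\|z\|_2^k.$$
Finally, for fixed $k$, there is a computable sample space of size $n^{O(1)}$ carrying $n$ signs that are $k$-wise independent [21].

## III. Recovery Guarantees from the Row Space

The first lemma is standard [22], [23].

**Lemma III.1.** *Let $s\ge1$ be an integer, and suppose that $\|z\|_2\le\frac1{4\sqrt s}\|z\|_1+\tau\|\Phi z\|_2$ for all $z$. Let $\|y-\Phi x\|_2\le\nu$, and let $\hat x$ minimize $\|z\|_1$ subject to $\|y-\Phi z\|_2\le\nu$. Then*
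$$\|\hat x-x\|_2\le\sigma_s(x)/\sqrt s+4\tau\nu .$$

*Proof.* Put $z=\hat x-x$, and let $S$ index the $s$ largest entries of $x$. From $\|\hat x\|_1\le\|x\|_1$ we get
$$\|z\|_1\le2\|z_S\|_1+2\sigma_s(x)\le2\sqrt s\,\|z\|_2+2\sigma_s(x).$$
Also $\|\Phi z\|_2\le2\nu$. Substitute both bounds in the hypothesis. ∎

When $\nu=0$, the hypothesis is needed only on the null space. To verify it, we look for a vector in the row space that equals the large entries of the signal plus a well spread error.

**Lemma III.2.** *Let $q\ge4$, $r\ge1$ and $\|x\|_2=1$. Let $v$ be the restriction of $x\in\mathbb R^N$ to the entries of rank at most $N/r$. Suppose that some $y$ satisfies*
$$\|y\|_2\le\tau,\qquad\|\Phi^Ty-v\|_q\le KN^{1/q-1/2}.$$
*Then*
$$1\le\Big(\sqrt{3r}+(3K)^{q/(q-2)}\Big)\frac{\|x\|_1}{\sqrt N}+3\tau\|\Phi x\|_2 .$$

*Proof.* Put $e=\Phi^Ty-v$ and $\rho=\|x\|_1/\sqrt N$. The entries of $x-v$ have modulus at most $r\|x\|_1/N$. By Hölder's inequality,
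$$|\langle x,e\rangle|\le\|x\|_1^{1-2/q}\|x\|_2^{2/q}\|e\|_q\le K\rho^{1-2/q}.$$
Hence
$$1=\langle x,x-v\rangle+\langle\Phi x,y\rangle-\langle x,e\rangle\le r\rho^2+\tau\|\Phi x\|_2+K\rho^{1-2/q}.$$
One of the last three terms is at least $1/3$, and each case gives the claim. ∎

## IV. Construction Method for a Single Scale

We now treat vectors with about $N/r$ nonzero entries. We first choose the binary pattern, then the block, and then embed the block into the pattern.

### A. The partitions

A family $\mathcal P_1,\dots,\mathcal P_D$ of partitions of a finite set is called *$(s,\ell)$-splitting* if every set $S$ with $|S|\le s$ is a disjoint union $S_1\cup\dots\cup S_D$, where $S_w$ has at most $\ell$ points in each cell of $\mathcal P_w$. The following properties hold.

1. It suffices that every nonempty $S$ with $|S|\le s$ meets some cell $Q$ of some $\mathcal P_w$ in at least one and at most $\ell$ points. Indeed, assign $S\cap Q$ to $S_w$, delete it from $S$, and repeat. No cell is selected twice.
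2. Suppose that each cell of an $(s,s')$-splitting family of $D$ partitions carries an $(s',\ell)$-splitting family of $D'$ partitions. Then the resulting $DD'$ refinements are $(s,\ell)$-splitting. The bounds on the numbers of cells multiply.
3. The property survives restriction to a subset, subdivision of cells, and repetition of partitions.

The next lemma uses repeated condensing, in the manner of [24].

**Lemma IV.1.** *Fix $0<\theta<1$. For all large integers $B$ and all $1\le s\le B$, there is a computable $(s,B^\theta)$-splitting family of $O_\theta(1)$ partitions of $[B]$, each with at most $sB^\theta$ cells.*

*Proof.* Let $\beta=\theta/10$ and $n=\lceil\log B\rceil$, and regard $[B]$ as a subset of $\{0,1\}^n$. Consider the partitions into fibres of the maps of Fact II.2.

Let $S$ be nonempty with $|S|\le u$. Either $|S|<2^{\beta n}$, or $S$ meets some fibre in at least one and at most $u2^{-(1-\beta)n'}$ points. By property 1, the family is $(u,\max\{2^{\beta n},u2^{-(1-\beta)n'}\})$-splitting for every $u$.

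Using property 2, compose $T=\lceil\log s/((1-\beta)n')\rceil\le1+2/\gamma$ copies of this family. The result is $(s,2^{\beta n})$-splitting, and $2^{\beta n}\le B^\theta$. Each partition has at most
$$2^{Tn'}\le2^{n'}s^{1/(1-\beta)}\le s2^{5\beta n}\le sB^\theta$$
cells. ∎

We need losses that are small powers of $r$, even when $r$ is much smaller than $N$. An expander reduces the problem to sets of size $r^{O(1)}$. Reductions of this kind appear in [25], and the walk estimate below goes back to [28].

**Lemma IV.2.** *Fix $0<\theta<1/2$. There are $D$ and $r_0$ such that, whenever $r_0\le r\le N$, there is a computable $(N/r,r^\theta)$-splitting family of $D$ partitions of $[N]$, each with at most $Nr^{\theta-1}$ cells.*

*Proof.* If $N\le r^\kappa$, apply Lemma IV.1 with $B=N$, $s=N/r$ and exponent $\theta/\kappa$.

Otherwise put $k=\lceil3/\theta\rceil$ and $\lambda=r^{-1/k}$. Take $\Delta$ from Fact II.1, and let $B=\Delta^{k-1}$. Then $r^{1-1/k}\le B\le r^\kappa<N$. Put $V=\lceil N/B\rceil\le2N/B$, and take the permutations of Fact II.1 on $[V]$.

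A *walk* consists of a vertex $c_1$ and labels $a_1,\dots,a_{k-1}$. Its later vertices are $c_{w+1}=\pi_{a_w}c_w$. Identify $[N]$ with a subset of the $VB$ walks. For each $w\le k$, partition the walks according to $c_w$. This gives at most $V$ cells of size at most $B$.

Let $S$ be nonempty with $|S|\le N/r$. Let $A_w$ be the set of $w$-th vertices of its walks, let $P_w$ be the coordinate projection onto $A_w$, and put $\alpha=\max_w|A_w|/V$. Separating the constant eigenvector of $W$ gives $\|P_wWP_{w+1}\|\le\alpha+\lambda$. Therefore
$$|S|\le B\,\langle\mathbf 1,P_1WP_2\cdots WP_k\mathbf 1\rangle\le BV\alpha(\alpha+\lambda)^{k-1}.$$
In one of the partitions, $S$ meets $\alpha V$ cells. It meets one of these in at most
$$\frac{|S|}{\alpha V}\le B\min\Big\{(\alpha+\lambda)^{k-1},\frac1{r\alpha}\Big\}\le2^kBr^{-1+1/k}=:s'$$
points. The last inequality uses the first term when $\alpha\le\lambda$ and the second when $\alpha>\lambda$. Thus the $k$ partitions are $(N/r,s')$-splitting. For large $r$ we have $1\le s'\le B$.

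Now refine every cell by Lemma IV.1, with $s'$ in place of $s$ and exponent $\theta/(3\kappa)$. The resulting family is $(N/r,r^{\theta/3})$-splitting. For large $r$, each partition has at most
$$Vs'r^{\theta/3}\le2^{k+1}Nr^{-1+2\theta/3}\le Nr^{\theta-1}$$
cells. ∎

### B. The block

Low coherence alone is not enough for our purpose. We need the off-diagonal Gram entries of the block to obey a Khintchine inequality on sparse coefficient vectors. This is a moment condition in the spirit of Rudin's $\Lambda(q)$ sets [26].

**Lemma IV.3.** *Fix an even $q\ge4$. Let $p$ be large, $p^{1/q}\le h\le p$ and $\Delta\le p$. There are computable vectors $g_{a,t}\in\{\pm h^{-1/2}\}^h$, for $a\in[\Delta]$ and $t\in[p]$, such that the following hold for all real arrays $\zeta$ and $\xi$ with at most $p^{1/(8q)}$ nonzero entries.*

*(i)* $\ \frac12\|\zeta\|_2^2\le\big\|\sum_{b,u}\zeta_{b,u}g_{b,u}\big\|_2^2\le2\|\zeta\|_2^2$.

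*(ii) The function*
$$F(t)=\sum_{a,b,u:\ (b,u)\ne(a,t)}\xi_{a,b,u}\langle g_{a,t},g_{b,u}\rangle$$
*satisfies $\ \frac1p\sum_tF(t)^q\le(4q\|\xi\|_2^2/h)^{q/2}$.*

*Proof.* For $\iota=(a,b,u)$, put $Y_\iota(t)=\sqrt h\,\langle g_{a,t},g_{b,u}\rangle$ if $(a,t)\ne(b,u)$, and $Y_\iota(t)=0$ otherwise. Let $\sigma_1,\dots,\sigma_\Delta$ be auxiliary independent uniform vectors in $\{\pm1\}^h$. For a tuple $I=(\iota_1,\dots,\iota_q)$ with $\iota_j=(a_j,b_j,u_j)$, define
$$\mu_I=\mathbb E_\sigma\prod_{j=1}^q\langle\sigma_{a_j},g_{b_j,u_j}\rangle,\qquad Z_I=\frac1p\sum_t\prod_{j=1}^qY_{\iota_j}(t)-\mu_I .$$
We look for vectors that satisfy
$$|\langle g_{a,t},g_{b,u}\rangle|\le h^{-1/4}\ \text{ for }(a,t)\ne(b,u),\qquad|Z_I|\le p^{-1/4}\ \text{ for all }I. \tag{2}$$

*Conditions (2) suffice.* Since $p^{1/(8q)}h^{-1/4}\le1/2$, Gershgorin's theorem gives (i). Put $z_a=\sum_{b,u}\xi_{a,b,u}g_{b,u}$. By (i), $\sum_a\|z_a\|_2^2\le2\|\xi\|_2^2$. Expanding the $q$-th power and applying Khintchine's inequality gives
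$$\frac1p\sum_t(\sqrt hF(t))^q\le\mathbb E\Big(\sum_a\langle\sigma_a,z_a\rangle\Big)^q+p^{-1/4}\|\xi\|_1^q\le\big((2q)^{q/2}+1\big)\|\xi\|_2^q .$$
Here we used $\|\xi\|_1^q\le p^{1/16}\|\xi\|_2^q$. This proves (ii).

*Random signs satisfy (2).* Let all the signs be independent, and put $k=20q$. An inner product of two distinct vectors has $k$-th moment at most $(k/h)^{k/2}$. By Markov's inequality, the first condition fails with probability $O(p^4h^{-k/4})=O(1/p)$.

Fix $I$, and condition on all $g_{a,t}$ with $t\in U=\{u_1,\dots,u_q\}$. The products $\prod_jY_{\iota_j}(t)$ with $t\notin U$ are then independent and have mean $\mu_I$. By the inequalities of Hölder and Khintchine, both $\mu_I$ and the $k$-th moments of these products are $O_q(1)$. Their centred sum therefore has $k$-th moment $O_q(p^{k/2})$.

There are at most $q$ terms with $t\in U$. Their unconditional $k$-th moments are $O_q(1)$, because each $Y_\iota(t)$ is either zero or a normalized sum of $h$ independent signs. Hence $\mathbb EZ_I^k=O_q(p^{-k/2})$. The second condition in (2) thus fails with probability $O(p^{3q-k/4})=O(1/p)$.

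*Removing the randomness.* The two estimates used only expectations of polynomials of degree at most $2qk$ in the signs. They remain valid for $2qk$-wise independent signs. For large $p$, some point of a sample space of size $p^{O_q(1)}$ therefore satisfies (2). We test all the points. Each test takes time $p^{O_q(1)}$, since $\mu_I$ expands into $h^q$ terms. ∎

### C. Embedding the block

Fix an even $q\ge4$, and put $\theta=1/(16q(\kappa q+1))$. Let $D$ be given by Lemma IV.2, and let $r_0$ be a sufficiently large integer depending on $q$. Suppose that
$$r_0\le r\le N,\qquad1\le L\le r^{1-2/q}.$$
The number $L$ will be the compression ratio. Put
$$p=\lceil r^{1-\theta}\rceil,\qquad M=\lceil2Nr^{\theta-1}\rceil,\qquad h=\Big\lfloor\frac N{LM}\Big\rfloor,\qquad\lambda=r^{-q\theta/2}.$$
Take $\Delta$, the permutations $\pi_a$ of $[M]$, and $W$ from Fact II.1.

We have $\sqrt r\le p\le r$ and $M\le3Nr^{\theta-1}$. Also $N/(LM)\ge r^{2/q-\theta}/3\ge2r^{1/q}$. Consequently
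$$Mp\le6N,\qquad\frac N{2L}\le hM\le\frac NL,\qquad p^{1/q}\le h\le p,\qquad\Delta^2r^\theta\le r^{1/(16q)}\le p^{1/(8q)}. \tag{3}$$
In particular, Lemma IV.3 supplies vectors $g_{a,t}$.

Let $\Psi$ have $M$ row-blocks of height $h$, and columns indexed by $(c,t)\in[M]\times[p]$. Its column $(c,t)$ is
$$\frac1{\sqrt\Delta}\sum_{a=1}^\Delta\mathbf e_{\pi_ac}\otimes g_{a,t}.$$
That is, $g_{a,t}$ is placed in row-block $\pi_ac$. By Lemma IV.3(i), the squared column norms lie in $[1/2,2]$.

Take the $D$ partitions of Lemma IV.2, and cut their cells into pieces of size at most $p$. This can be done with at most $Nr^{\theta-1}+N/p\le M$ pieces for each partition. Numbering the pieces and their points, partition $w$ gives an injection $[N]\to[M]\times[p]$. Let $\Psi_w$ consist of the corresponding $N$ columns of $\Psi$.

**Theorem IV.4.** *Each of $\Psi_1,\dots,\Psi_D$ has at most $N/L$ rows. Suppose that $v\in\mathbb R^N$ has at most $N/r$ nonzero entries and that $\|v\|_\infty^2\le r^{1+\theta}/N$. Then there are vectors $y_1,\dots,y_D$ with $\sum_w\|y_w\|_2^2\le2\|v\|_2^2$ and*
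$$\Big\|\sum_w\Psi_w^Ty_w-v\Big\|_q\le C_q\sqrt L\,N^{1/q-1/2}\big(\|v\|_2+r^{-\theta/2}\big).$$

*Proof.* The row count is in (3). Split the support of $v$ to write $v=\sum_wv_w$. The $v_w$ have disjoint supports, and $v_w$ has at most $r^\theta$ nonzero entries in each piece of partition $w$. We choose $y_w=\Psi_wv_w$.

Fix $w$, and extend $v_w$ by zero to $[M]\times[p]$. Put $\omega(c)=\sum_tv_w(c,t)^2$. Then
$$\|\omega\|_\infty\le r^{1+2\theta}/N\le3r^{3\theta}/M. \tag{4}$$

Row-block $c$ of $y_w$ equals $\Delta^{-1/2}\sum_{b,u}v_w(\pi_b^{-1}c,u)g_{b,u}$. This sum has at most $\Delta r^\theta$ nonzero terms. Applying Lemma IV.3(i) and summing over $c$ gives $\|y_w\|_2^2\le2\|v_w\|_2^2$. This proves the first assertion.

Next,
$$(\Psi^Ty_w)(c,t)=\frac1\Delta\sum_{a,b,u}v_w(\pi_b^{-1}\pi_ac,u)\,\langle g_{a,t},g_{b,u}\rangle .$$
The terms with $(b,u)=(a,t)$ add up to $v_w(c,t)$. Denote the rest by $F_c(t)$. It has the form treated in Lemma IV.3(ii), with
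$$\xi_{a,b,u}=\Delta^{-1}v_w(\pi_b^{-1}\pi_ac,u).$$
This array has at most $\Delta^2r^\theta$ nonzero entries, and $\|\xi\|_2^2=(W^2\omega)(c)$. By (3), the lemma applies and gives
$$\sum_{c,t}F_c(t)^q\le Mp\,\Big(\frac{4q}h\Big)^{q/2}\cdot\frac1M\sum_c(W^2\omega)(c)^{q/2}. \tag{5}$$

The mean of $\omega$ is $\bar\omega=\|v_w\|_2^2/M$. Write $W^2\omega=\bar\omega+f$. Both $W^2\omega$ and $\bar\omega$ take values in $[0,\|\omega\|_\infty]$, so $\|f\|_\infty\le\|\omega\|_\infty$. Fact II.1 gives $\frac1M\sum_cf(c)^2\le\lambda^4\|\omega\|_\infty^2$. Since $q/2\ge2$, it follows that
$$\Big(\frac1M\sum_c|f(c)|^{q/2}\Big)^{2/q}\le\lambda^{8/q}\|\omega\|_\infty\le\frac{3r^{-\theta}}M.$$
The last step uses (4) and $\lambda^{8/q}=r^{-4\theta}$. By Minkowski's inequality, (5) and (3),
$$\Big(\sum_{c,t}F_c(t)^q\Big)^{1/q}\le(6N)^{1/q}\Big(\frac{8qL}N\big(\|v_w\|_2^2+3r^{-\theta}\big)\Big)^{1/2}.$$
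The vector $\Psi_w^Ty_w-v_w$ is a restriction of $(F_c(t))_{c,t}$, so it obeys the same bound. Summing over the $D=O_q(1)$ values of $w$ completes the proof. ∎

## V. Construction for General Sizes

We now stack the matrices of Section IV. The number of scales needed is proportional to
$$J=J(m,N)=1+\Big\lceil\log\frac{\log2N}{\log(2N/m)}\Big\rceil .$$
We always have $1\le J\le2+\log\log2N$. If $m\le N^{1-\gamma}$ for a fixed $\gamma>0$, then $J=O_\gamma(1)$.

**Theorem V.1.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Given integers $1\le m\le N$, one can construct deterministically, in time $O(N^C)$, a real $m\times N$ matrix $\Phi$ with unit norm columns such that, for all $x\in\mathbb R^N$,*
$$\|x\|_2\le C\,\frac{(N/m)^\varepsilon J^{1+\varepsilon}}{\sqrt m}\,\|x\|_1+C\sqrt J\,\|\Phi x\|_2 . \tag{6}$$
*The entries of $\Phi$ are signed square roots of rational numbers.*

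*Proof.* Decreasing $\varepsilon$, we may assume that $1+\varepsilon=q/(q-2)$ for an even $q\ge4$. Take $\theta$, $D$ and $r_0$ from Section IV-C. Put
$$L=\frac{2D}\theta\cdot\frac{JN}m,\qquad r_1=r_0\lceil L^{1+\varepsilon}\rceil,\qquad r_{j+1}=\lfloor r_j^{1+\theta}\rfloor .$$
Then $L\le r_j^{1-2/q}$ for all $j$. As $r_0$ is large, $r_{j+1}\ge r_j^{1+\theta/2}$.

If $r_1>N$, then $\|x\|_2\le\sqrt{r_1/N}\,\|x\|_1$, which already gives (6). In this case let every column of $\Phi$ be the first coordinate vector.

Otherwise let $n$ be the last index with $r_n\le N$. Since $r_1\ge2N/m$, we have $(1+\theta/2)^{n-1}\le2^{J-1}$. Hence $n\le2J/\theta$.

For $j\le n$, let $\Psi_{j,1},\dots,\Psi_{j,D}$ be the matrices of Theorem IV.4 with parameters $r_j$ and $L$. Stack all of them and multiply by $(Dn)^{-1/2}$ to obtain $\Phi_0$. This matrix has at most $DnN/L\le m$ rows, and we add zero rows if necessary. Its squared column norms lie in $[1/2,2]$.

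Let $\|x\|_2=1$. Let $v_j$ be the restriction of $x$ to the entries whose rank lies in $(N/r_{j+1},N/r_j]$. Since $r_{n+1}>N$, the sum $v=\sum_jv_j$ is the restriction of $x$ to all ranks at most $N/r_1$. An entry of rank $i$ has square at most $1/i$, so
$$\|v_j\|_\infty^2\le r_j^{1+\theta}/N.$$
Theorem IV.4 therefore applies to each $v_j$ and gives vectors $y_{j,w}$.

Stack these vectors and multiply by $\sqrt{Dn}$ to obtain $y$. Then $\|y\|_2\le\sqrt{2Dn}=O_q(\sqrt J)$, and
$$\|\Phi_0^Ty-v\|_q\le C_q\sqrt L\,N^{1/q-1/2}\sum_{j\le n}\big(\|v_j\|_2+r_j^{-\theta/2}\big).$$
Here $\sum_j\|v_j\|_2\le\sqrt n$ by the Cauchy–Schwarz inequality. Also $\sum_jr_j^{-\theta/2}=O_q(1)$, because the $r_j$ grow doubly exponentially.

Thus Lemma III.2 applies with $r=r_1$, $\tau=O_q(\sqrt J)$ and $K=O_q(J\sqrt{N/m})$. Moreover,
$$\sqrt{3r_1}+(3K)^{1+\varepsilon}=O_q\big(J^{1+\varepsilon}(N/m)^{(1+\varepsilon)/2}\big).$$
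This proves (6) for $\Phi_0$.

Finally, let $\Phi=\Phi_0\Gamma$, where the diagonal matrix $\Gamma$ normalizes the columns. Its diagonal entries lie in $[2^{-1/2},2^{1/2}]$. Applying the inequality for $\Phi_0$ to $\Gamma x$ gives (6) for $\Phi$, with $C$ doubled. Every step takes time $N^{O_q(1)}$. ∎

Applying Theorem V.1 with $\varepsilon/2$, and then Lemma III.1, gives the recovery guarantee.

**Corollary V.2.** *For fixed $\varepsilon>0$ and all $m\le N$, there is a computable $m\times N$ matrix with unit norm columns for which the following holds. If the integer $s$ satisfies*
$$1\le s\le C_\varepsilon^{-1}\,m\,(m/N)^\varepsilon J^{-2-\varepsilon},$$
*then, for every signal $x$ and every measurement error of norm at most $\nu$, the estimate $\hat x$ of Lemma III.1 obeys*
$$\|\hat x-x\|_2\le\frac{\sigma_s(x)}{\sqrt s}+C_\varepsilon\sqrt J\,\nu .$$

If $N=m^A$ with $A>1$ fixed, then $J=O_A(1)$. Replacing $\varepsilon$ by $\varepsilon/A$, we may take $s$ of order $m^{1-\varepsilon}$, with constants depending only on $A$ and $\varepsilon$.

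### A. Subspaces and unions of orthonormal bases

**Corollary V.3.** *For fixed $\varepsilon>0$, all $N\ge4$ and all $0<\eta<1$, there is a computable subspace $X\subset\mathbb R^N$, given by integer equations, with*
$$\dim X\ge(1-\eta)N,\qquad\Lambda(X)\le C_\varepsilon\,\eta^{-1/2-\varepsilon}(\log\log N)^{1+\varepsilon}.$$

*Proof.* Take $m=\lfloor\eta N\rfloor$ and $X=\ker\Phi_0$, and apply (6). Each row of $\Phi_0$ is a multiple of an integer row. If $m=0$, or if $r_1>N$ in the proof above, then $X=\mathbb R^N$ already satisfies the bound. ∎

**Corollary V.4.** *For fixed $\varepsilon>0$ and every $d\ge4$, there are orthogonal $d\times d$ matrices $U_1,\dots,U_4$, computable to any prescribed precision, such that*
$$\sum_{i=1}^4\|U_ix\|_1\ge\frac{\sqrt d}{C_\varepsilon(\log\log d)^{1+\varepsilon}}\,\|x\|_2\qquad\text{for all }x\in\mathbb R^d .$$

*Proof.* Take $X\subset\mathbb R^d$ from Corollary V.3 with $\eta=1/2$. Let $P$ be the orthogonal projection onto $X$, and put $R=2P-I$. Since $\dim X^\perp\le\dim X$, Gram–Schmidt orthogonalization gives an orthogonal matrix $T$ with $TX^\perp\subset X$. Use the four matrices $I,R,T,TR$.

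The vectors $x+Rx=2Px$ and $Tx-TRx=2T(I-P)x$ both lie in $X$. The sum of the four $\ell_1$ norms is therefore at least
$$\frac{2\sqrt d}{\Lambda(X)}\big(\|Px\|_2+\|(I-P)x\|_2\big)\ge\frac{2\sqrt d}{\Lambda(X)}\|x\|_2 .\qquad∎$$

In the language of [27], every nonzero signal has numerical sparsity $\|U_ix\|_1^2/\|x\|_2^2$ at least of order $d/(\log\log d)^{2+2\varepsilon}$ in one of the four bases. This quantity never exceeds $d$, and random bases attain order $d$ [27].

### B. A variant for high compression

When $N/m$ is large, the factor $(N/m)^\varepsilon$ can be traded for a power of $\log N$ by a simpler construction. It uses the polynomial patterns underlying [1], [2], in an arrangement resembling that of [15]. We state it only for noiseless measurements.

**Theorem V.5.** *There is an absolute constant $C$ such that, for $N\ge2$ and $1\le m\le N$, there is a computable binary matrix with at most $m$ rows and $N$ columns whose null vectors satisfy*
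$$\|x\|_2\le(\log2N)^C\,\|x\|_1/\sqrt m .$$

*Proof.* Put $n=\lceil\log2N\rceil$ and $s=m/(16n)$. The claim is trivial if $s<1$.

For each $l\ge0$ with $2^l\le s$, restrict the graph of Fact II.3 to the left vertices in $[N]$. Let $D=n^{O(1)}$ bound all the left degrees. Choose a prime $p_l\in[\sqrt{s/M_l},\,4\sqrt{s/M_l}]$.

Assign to the $N$ coordinates distinct polynomials of degree less than $n$ over $\mathbb F_{p_l}$. The incidence vectors of their graphs form a matrix with $p_l^2$ rows and coherence at most $n/p_l$. For each right vertex, with neighbourhood $Q$, use this matrix to measure the restriction $x_Q$. There are at most $n$ values of $l$, so the total number of rows is at most $16sn=m$.

Let $x$ be a null vector, and let $x_i^*$ be the modulus of its entry of rank $i$. The coherence bound gives $\|x_Q\|_\infty\le(n/p_l)\|x_Q\|_1$. At least $M_l/2$ of the neighbourhoods contain an entry of rank at most $2^l$. Summing over the right vertices,
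$$\frac{M_l}2\,x^*_{2^l}\le\frac{nD}{p_l}\|x\|_1.$$
Hence
$$2^l(x^*_{2^l})^2\le\frac{4n^2D^2\,2^l}{M_l\,s}\|x\|_1^2\le\frac{n^{O(1)}}s\|x\|_1^2 .$$
Summing over $l$ bounds the contribution to $\|x\|_2^2$ of all ranks at most $s$. The remaining ranks contribute at most $\|x\|_1^2/s$. ∎

## VI. Comparison with Gaussian Matrices

The table lists the sparsity, up to constants, for which the guarantee (1) is established. We report no simulations, since the constants inherited from Fact II.2 make the main construction asymptotic in nature.

| Matrix | Deterministic | Sparsity $s$ |
|---|---|---|
| Gaussian [4], [5] | no | $m/\log(2N/m)$ |
| Incoherent frames [1], [2] | yes | at most $\sqrt m$ |
| Restricted isometries [7] | yes | $m^{2/3-o(1)}$, for suitable $N$ |
| Expander codes [10] | yes | $N\big/\big((N/m)\log\log N\big)^{O(\log\log N)}$ |
| Corollary V.2 | yes | $m\,(m/N)^\varepsilon J^{-2-\varepsilon}$, with $J=O(\log\log N)$ |
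| Theorem V.5 | yes | $m/(\log N)^{O(1)}$ |

## VII. Conclusion

We have shown that embedding a small block into a bounded number of partitions at each scale gives deterministic CS matrices of every size whose BP guarantees are close to those of Gaussian matrices. For any fixed compression ratio, the null spaces have distortion $O((\log\log N)^{1+\varepsilon})$.

Three questions are not settled here. First, the distortion is not constant, because each scale uses its own rows. Second, we control the null space but not its orthogonal complement, so we obtain neither a two-sided Kashin splitting nor Corollary V.4 with two bases. Third, (6) bounds $\|\Phi x\|_2$ on sparse vectors only from below, so it does not give the restricted isometry property.
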